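# The Fisher–Hessian Frontier: Exact Limits on Improving the Approximate Fisher Influence Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approximate Fisher influence function of Lev and Wilson saves computation by discarding the part of the Hessian that multiplies the training residuals. We ask how much of the resulting error can be removed with $q$ per-sample Hessian-vector products when all Fisher computations are free. For strongly convex problems whose features have independent Gaussian second derivatives, we find the optimal high-dimensional error exactly. The result covers every budget $q$, Fisher matrix, residual profile and convex regularizer. The lower bound holds for all adaptive randomized algorithms, and an explicit algorithm attains it. With a quadratic regularizer and $n$ equal residuals, no algorithm brings the squared error of Fisher influence below $\frac45(1-q/n)$ of its value, and the constant $\frac45$ is sharp. With a group-sparsity regularizer, the error can be reduced by an unbounded factor without any Hessian-vector product.

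## 1 Introduction

Data attribution, approximate cross-validation and unlearning all require a prediction of how a fitted model moves when training points are removed. The standard prediction is a Newton step [2, 3], often computed from sampled Hessian-vector products (HVPs) by a solver such as LiSSA [4].

A cheaper option replaces the Hessian by the Fisher information matrix (FIM) [5, 6]. Lev and Wilson [1] call the resulting proximal step the approximate Fisher influence function (AFIF). They argue that a Fisher product costs about three model evaluations, against four for an HVP, and their error bound has an extra term proportional to the training residuals. This gives two points on a cost–accuracy curve and leaves the rest open. A better use of the Fisher matrix might shrink the extra term, or a few well-chosen HVPs might remove most of it.

In this paper, we compute the whole curve for a natural distribution of problems. Our contributions are the following.

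- **An Exact Lower Bound:** After $q$ per-sample HVPs, every algorithm has relative squared error at least $e_q^*-\varepsilon$, where $e_q^*$ is given by an explicit recursion. The regularizer need not be smooth or separable, and the dimension need only be linear in $n+q$.
- **A Matching Algorithm:** The value $e_q^*$ is attained by Fisher steps with negative damping, Gaussian smoothing and a table of past products.
- **Sharp Consequences for the AFIF:** For quadratic regularizers, the squared error of the AFIF is within $5/4$ of the best possible without HVPs. For group sparsity, no such constant exists. With equal residuals, cyclic order is optimal, and querying single points at best doubles the convergence exponent of full-batch methods.

**Notation:** $\|\cdot\|$ is the Euclidean or operator norm, and $\Pi_S$ is the orthogonal projection onto $S$. Throughout, $g\sim\mathcal N(0,I_d/d)$. A GOE matrix is a symmetric $d\times d$ matrix with independent centered Gaussian entries, of variance $1/d$ above the diagonal and $2/d$ on it.

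## 2 Problem Statement

Let $\hat\theta\in\mathbb R^d$ minimize $\frac1m\sum_{j=1}^m\ell(z_j,\theta)+\lambda\pi(\theta)$. Here $z_j=(x_j,y_j)$, the regularizer $\pi$ is closed and convex, and $\ell$ is the negative log-likelihood of an exponential family with natural parameters $f(x;\theta)$. We retain the first $n$ points and remove the others.

Write $L(\theta)=\frac1m\sum_{j\le n}\ell(z_j,\theta)$ and $b=\nabla L(\hat\theta)$. Let $r_j=\nabla_f\ell(z_j,\hat\theta)$ be the $j$th residual and $F$ the approximate FIM of the retained points. Then

$$\nabla^2L(\hat\theta)=F+R,\qquad R=\sum_{j=1}^nR_j,\qquad R_j=\frac1m\sum_l r_{j,l}\,\nabla_\theta^2f_l(x_j;\hat\theta).$$

Put $\Phi(u)=\langle b,u\rangle+\frac12u^\top Fu+\lambda\pi(\hat\theta+u)$. The Fisher-based and Hessian-based parameter updates are

$$u^{\mathrm F}=\arg\min_u\Phi(u),\qquad u^*=\arg\min_u\Big\{\Phi(u)+\tfrac12u^\top Ru\Big\}.\tag{1}$$

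Our target is $u^*$. Sec. 5 transfers the results to exact retraining.

*Remark 1.* We call $u^{\mathrm F}$ the AFIF. The formula in [1] keeps the removed points in the FIM, and its linear term equals $b$ when the unregularized full-data gradient vanishes at $\hat\theta$. Our lower bound covers both conventions. The comparisons in Corol. 1 and Corol. 2 refer to (1).

### 2.1 Query Model

An algorithm is given $\Phi$ and all outputs, residuals and Jacobians at $\hat\theta$. It has unlimited computation and randomness. A *query* is a pair $(j,v)$, and its answer is $R_jv$. Since the Fisher part is known, a query is equivalent to one HVP of the $j$th loss. The index and the vector may be arbitrary measurable functions of the past.

### 2.2 The Hard Distribution

If the matrices $\nabla^2_\theta f_l(x_j;\hat\theta)$ are independent GOE matrices, then $R_j$ is a GOE matrix scaled by $\|r_j\|/m$. This motivates our first assumption.

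**Assumption 1 (Gaussian Feature Curvature).** $R_j=\sigma_jW_j$, where the $\sigma_j>0$ are known and the $W_j$ are independent GOE matrices. We write $s^2=\sum_j\sigma_j^2$ and $p_j=\sigma_j^2/s^2$.

**Assumption 2 (Strong Convexity).** The information given in advance is deterministic, $\Phi$ is $\nu$-strongly convex with $\nu>2s$, and $u^{\mathrm F}\ne0$. We write $\rho=s/(\nu-s)<1$.

Since $\|R\|\approx2s$, the condition $\nu>2s$ keeps the second problem in (1) strongly convex. The number $p_j$ is the share of point $j$ in the total squared residual.

## 3 The Corrected Fisher Influence Function

We now describe the algorithm that turns out to be optimal. For $\gamma\in[0,s]$, define

$$\eta_\gamma(\xi)=\arg\min_u\Big\{\Phi(u)-\tfrac\gamma2\|u\|^2+\langle\xi,u\rangle\Big\}.$$

This is a proximal Fisher step with matrix $F-\gamma I$ and linear term $b+\xi$. Fix any $\gamma\in[0,s]$ and $\omega>0$ satisfying

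$$\omega^2=\mathbb E\|\eta_\gamma(s\omega g)\|^2,\qquad \gamma\omega=-s\,\mathbb E\langle g,\eta_\gamma(s\omega g)\rangle.\tag{2}$$

Such a pair exists by Lem. 1. For $\delta\in[0,1]$, let $g'$ be a jointly Gaussian copy of $g$ with coordinatewise correlation $1-\delta$, and set

$$\Psi(\delta)=\frac1{2\omega^2}\,\mathbb E\|\eta_\gamma(s\omega g)-\eta_\gamma(s\omega g')\|^2 .$$

A *schedule* is a sequence of indices $j_1,\dots,j_q$. Starting from $D_{0,j}=1$, it defines

$$\delta_t=\sum_jp_jD_{t,j},\qquad e_t=\Psi(\delta_t),\qquad D_{t+1,j}=\begin{cases}e_t,&j=j_{t+1},\\ D_{t,j},&\text{otherwise.}\end{cases}\tag{3}$$

Thus $D_{t,j}$ records the error at the moment when point $j$ was last queried. Let $e_q^*$ be the minimum of $e_q$ over all schedules.

**Algorithm 1.** Fix a schedule and set $\xi_j=\zeta_j=0$ for all $j$. For $t=0,\dots,q$:

1. Compute $u_t=\mathbb E_g\,\eta_\gamma\big(\sum_j\xi_j+s\omega\sqrt{\delta_t}\,g\big)$.
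2. If $t<q$, let $j=j_{t+1}$, set $\xi_j\leftarrow R_ju_t+\gamma p_j\zeta_j$, and then set $\zeta_j\leftarrow u_t$.

Return $u_q$.

### 3.1 Computational Cost

Each iteration makes one query, and the tables hold $2n$ vectors. All other steps use only $\Phi$ and the $\sigma_j$.

When $\pi$ is quadratic, we absorb it into $F$ and $b$ and write $M=(F-\gamma I)^{-1}$. Step 1 is then the single Fisher solve $u_t=-M(b+\sum_j\xi_j)$, and

$$\gamma=\frac{s^2}d\operatorname{tr}M,\qquad \Psi(\delta)=\beta\delta,\qquad\beta=\frac{s^2}d\operatorname{tr}M^2,\qquad\omega^2=\frac{\|Mb\|^2}{1-\beta}.\tag{4}$$

## 4 Theoretical Analysis

We first review the known bounds and then show that Algorithm 1 is optimal.

### 4.1 Related Work

The residual term of Lev and Wilson comes from the following comparison.

**Proposition 1 (Residual Bound, after [1, Lem. 1]).** *Suppose the features have $\tilde C_f$-Lipschitz gradients and the second objective in (1) is $\mu$-strongly convex. Then*

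$$\|u^{\mathrm F}-u^*\|\le\frac{\|R\|}{\mu}\|u^{\mathrm F}\|\le\frac{\tilde C_f\sum_j\|r_j\|}{m\mu}\|u^{\mathrm F}\|.$$

Indeed, $Ru^{\mathrm F}$ is a subgradient of that objective at $u^{\mathrm F}$. Tong et al. [7] study the analogous linearization error in the TRAK attribution method, and Fisher et al. [8] bound the HVP cost of standard influence solvers. These results concern particular estimators.

For general algorithms and a single matrix, the closest result is the following, which sharpens [10].

**Proposition 2 (Matrix-Vector Complexity [9, Thm. 1.3]).** *For fixed $c<1/4$, no randomized algorithm uses fewer than $c\sqrt\kappa\log(1/\varepsilon)$ products and, for all $\kappa$ and $\varepsilon$, solves every positive definite system of condition number $\kappa$ to relative residual $\varepsilon$ with probability $5/6$.*

Finite-sum oracles have their own upper and lower bounds [11–14]. These determine orders of growth. They do not give the optimal error at a given budget, which is what a comparison with the AFIF requires.

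Exact optimality is known for approximate message passing (AMP) among first-order methods with Lipschitz updates, for estimating a planted signal from one matrix [15, 16]. Mini-batch AMP is studied in [17]. AMP with partial row updates is studied in [18], where the state also depends on the last time each part was refreshed. In our setting the algorithm is unrestricted and chooses adaptively among $n$ matrices.

We borrow several ideas:

- Gaussian conditioning, in the forms used in [19–21].
- The memory correction of AMP [19, 22], and the use of AMP inside a proof to locate a convex minimizer [23].
- The table of stale products from incremental aggregated gradients [24].
- The square-root rule of broadcast scheduling [25], which underlies Corol. 4.

The equation for $\gamma$ in (4) is Pastur's equation [26].

### 4.2 The Optimal Error

Our first lemma shows that Algorithm 1 is well defined.

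**Lemma 1.** *Under Assump. 2, the system (2) has a solution. Every solution satisfies $\frac12\|u^{\mathrm F}\|\le\omega\le\frac2{1-\rho}\|u^{\mathrm F}\|$. The function $\Psi$ is nondecreasing and concave, with $\Psi(0)=0$ and $\beta:=\Psi'(0)\le\rho^2$. In particular,*

$$e_0\,\delta\le\Psi(\delta)\le\beta\delta.\tag{5}$$

*Proof sketch.* Apply Brouwer's theorem and expand $\eta_\gamma$ in Hermite polynomials. See App. B. ∎

Our main theorem gives the optimal error and the error of the AFIF. For the latter, define $e^{\mathrm F}=e_0+\|u_0-u^{\mathrm F}\|^2/\omega^2$.

**Theorem 1.** *Suppose Assump. 1 and Assump. 2 hold, and let $\varepsilon\in(0,1)$. There is a constant $C$ such that, if $d\ge C(n+q)$, each statement below holds with probability at least $1-e^{-d/C}$.*

*(a) For any fixed algorithm making at most $q$ queries, the output $\hat u$ satisfies*

$$\min_{c\in\mathbb R}\|c\hat u-u^*\|^2\ge(e_q^*-\varepsilon)\|u^*\|^2 .$$

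*(b) For any fixed schedule, Algorithm 1 satisfies $\big|\,\|u_q-u^*\|^2/\|u^*\|^2-e_q\big|\le\varepsilon$.*

*(c) The AFIF satisfies $\big|\,\|u^{\mathrm F}-u^*\|^2/\|u^*\|^2-e^{\mathrm F}\big|\le\varepsilon$.*

*In (a) and (c), $C$ depends only on $\varepsilon$ and $\rho$. In (b), it may also depend on $q$.*

*Proof sketch.* Each query reveals one fresh Gaussian vector. The target is close to $\eta_\gamma$ evaluated at a linear combination of such vectors. The unrevealed part of this combination has variance $\sum_j\sigma_j^2\operatorname{dist}(u^*,\mathcal V_j)^2$, where $\mathcal V_j$ is the span of the vectors sent to point $j$ so far. Each $\mathcal V_j$ was chosen with less information, so its distance from $u^*$ obeys the same bound at an earlier time. This gives (3). The full proof is in App. C and App. D. ∎

Part (a) bounds the angle between $\hat u$ and $u^*$, so rescaling the estimate does not avoid it. We now derive four consequences, proved in App. E. The first two compare the AFIF with the optimum.

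**Corollary 1 (Quadratic Regularizers).** *If $\pi$ is quadratic, then $e^{\mathrm F}\le(1+s^2/\nu^2)e_0$, and the supremum of $e^{\mathrm F}/e_0$ over all such instances is $5/4$. For $q\le n$, let $P_q$ be the sum of the $q$ largest $p_j$. Then*

$$e_q^*\ge\tfrac45(1-P_q)\,e^{\mathrm F}.$$

With equal residuals, halving the squared error of the AFIF therefore takes at least $3n/8$ HVPs. Non-smooth regularizers behave differently.

**Corollary 2 (Group Sparsity).** *For every $B>0$ and all large $d$, there is an instance with $F=3I$, $s=1$ and a group-lasso penalty for which $e^{\mathrm F}\ge Be_0>0$.*

The estimator $u_0$ achieves this gain without a query. The next result solves the scheduling problem for equal residuals.

**Corollary 3 (Equal Residuals).** *If $p_j=1/n$, the cyclic schedule is optimal for every $q$, and*

$$e_q^*=\Psi\Big(\frac{e^*_{q-1}+\dots+e^*_{q-n}}n\Big),\qquad e^*_{-1}=\dots=e^*_{-n}=1.\tag{6}$$

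*Suppose $\beta>0$, and let $\alpha\in(0,1)$ solve $\frac\beta n\sum_{i=1}^n\alpha^{-i}=1$. Then $(e_q^*)^{1/q}\to\alpha$. For quadratic $\pi$, we have $\alpha^{q+n}\le e_q^*\le\alpha^{q+1}$. The contraction per pass satisfies*

$$\beta^{2n/(n+1)}\le\alpha^n\le\beta .$$

*For fixed $\beta$ and $n\to\infty$, it tends to $e^{-\chi}$, where $\chi>0$ solves $\beta(e^\chi-1)=\chi$.*

Full-batch methods see only $R$, so they fall under the case $n=1$, and their best contraction per pass is $\beta$. Access to single points thus multiplies the exponent by at most $2n/(n+1)$. Unequal residuals allow larger savings.

**Corollary 4 (Unequal Residuals).** *Suppose $\beta>0$. Let $n_{\mathrm{eff}}=(\sum_j\sigma_j)^2/s^2$ and $\tilde p_j=\sigma_j/\sum_i\sigma_i$. Let $\vartheta\in(0,\min_j\tilde p_j)$ solve $\beta\sum_jp_j\tilde p_j/(\tilde p_j-\vartheta)=1$. Then*

$$e_0^{\,2(q+n)/n_{\mathrm{eff}}}\le e_q^*\le(1-\vartheta)^q .$$

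*For quadratic $\pi$, fixed $(p_j)$, fixed $\varepsilon\in(0,1)$ and $\beta\uparrow1$, the least $q$ with $e_q^*\le\varepsilon$ lies between $\frac12-o(1)$ and $1+o(1)$ times $n_{\mathrm{eff}}\log(1/\varepsilon)/(1-\beta)$.*

When $\sigma_j\propto\|r_j\|$, we have $n_{\mathrm{eff}}=\bar E_n^2/\sum_j\|r_j\|^2$, where $\bar E_n=\sum_j\|r_j\|$ is the residual sum of [1], taken over the retained points.

*Remark 2 (Perturbations of Arbitrary Models).* The proof of Th. 1 uses no structure of $\Phi$ beyond Assump. 2. Suppose $R_j=R_j^0+\sigma_jW_j$ with arbitrary fixed $R_j^0$. We may reveal the $R_j^0$ and absorb them into $\Phi$. Part (a) therefore applies to a Gaussian perturbation of any model for which the new $\Phi$ satisfies Assump. 2.

## 5 A Regression Example

We now realize the hard distribution as a leave-one-out problem. Take $F\succeq\nu I$, a vector $b$, a regularizer $\pi$ minimized at $0$, and $c>0$. Let $m=n+1$, $J=(\frac mnF)^{1/2}$ and $h=\frac mnJ^{-1}b$. Use the squared loss $\frac12\|y-f\|^2$ with

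$$f(x_j;\theta)=\big(J\theta,\ \tfrac c2\theta^\top W_j\theta\big),\qquad y_j=(-h,\ -m\sigma_j/c)\qquad(j\le n),$$

and let the removed point have $f(x_m;\theta)=(J\theta,0)$ and $y_m=(nh,0)$.

**Proposition 3 (Exact Retraining).** *Suppose $\mu:=\nu-\|R\|>0$ and $\max_j\|W_j\|\le3$. Then $\hat\theta=0$, and the quantities of Sec. 2 are the given $F$, $b$ and $R_j=\sigma_jW_j$. Every leave-one-out minimizer $\hat\theta_{-m}$ satisfies*

$$\|\hat\theta_{-m}-u^*\|\le\frac{3c}{2\sqrt\mu}\|u^*\|^2 .$$

*Proof.* Let $Q(\theta)=\frac{c^2}{8m}\sum_j(\theta^\top W_j\theta)^2\ge0$. Up to a constant, the full objective is $\frac12\theta^\top(\frac mnF+R)\theta+Q(\theta)+\lambda\pi(\theta)$, so $\hat\theta=0$. Up to a constant, the leave-one-out objective is $\Phi(\theta)+\frac12\theta^\top R\theta+Q(\theta)$. Comparing its values at $\hat\theta_{-m}$ and $u^*$ gives $\frac\mu2\|\hat\theta_{-m}-u^*\|^2\le Q(u^*)\le\frac98c^2\|u^*\|^4$. ∎

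By fact (F2) in App. A, the hypotheses hold with $\mu\ge(\nu-2s)/2$ outside an exponentially small event. The law of $u^*$ does not depend on $c$. For small $c$, Th. 1 therefore holds with $\hat\theta_{-m}$ in place of $u^*$.

In this model, the value and Jacobian of $f(x_j;\cdot)$ at *any* point $\theta$ are determined by $W_j\theta$, which is one query. The lower bound thus also covers stochastic gradient fine-tuning and repeated Fisher steps, provided they access the covariates only through the model.

## 6 Concluding Remarks

We determined the best accuracy of influence estimation at every HVP budget under Gaussian feature curvature. For quadratic regularizers, the AFIF is close to optimal until the queries cover a sizable share of the squared residual. For group sparsity, it can be far from optimal even among Hessian-free methods.

The lower bound also limits worst-case guarantees on any class that contains our instances. These instances have a strongly convex quadratic model, but we do not require each individual loss to be strongly convex, as [1] does. The matching upper bound is specific to the Gaussian distribution, and it counts HVPs rather than running time. We have not tested Algorithm 1 on trained networks. Correlated feature Hessians and the regime $d\ll n$ remain open.

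## Appendix A. Definitions and Useful Lemmas

We use the following standard facts [27–29].

**(F1)** If $X$ is a $\Lambda$-Lipschitz function of independent $\mathcal N(0,1/d)$ variables, then $\operatorname{Var}X\le\Lambda^2/d$ and $\mathbb P(|X-\mathbb EX|>t)\le2e^{-dt^2/(2\Lambda^2)}$.

**(F2)** A GOE matrix satisfies $\mathbb P(\|W\|>2+t)\le2e^{-dt^2/4}$. A $d\times N$ matrix with independent $\mathcal N(0,1/d)$ entries satisfies $\mathbb P(\|G\|>1+\sqrt{N/d}+t)\le e^{-dt^2/2}$.

**(F3)** The unit ball and unit sphere of $\mathbb R^k$ have $t$-nets of size at most $(1+2/t)^k$. For symmetric $T$, we have $\|T\|\le2\max|w^\top Tw|$ over any $\frac14$-net of the sphere.

**(F4)** Let $\eta:\mathbb R^d\to\mathbb R^d$ be $\rho$-Lipschitz, and let $g,g'$ have correlation $c\in[-1,1]$. Then $K(c):=\mathbb E\langle\eta(g),\eta(g')\rangle=\sum_{k\ge0}\kappa_kc^k$, where $\kappa_k\ge0$ and $\sum_kk\kappa_k=\frac1d\mathbb E\|\nabla\eta(g)\|_{\mathrm{Frob}}^2\le\rho^2$.

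**(F5)** If $\xi,\xi'$ are subgradients of a $\mu$-strongly convex function at $u,u'$, then $\langle\xi-\xi',u-u'\rangle\ge\mu\|u-u'\|^2$.

**Normalization.** For $c>0$, replace $\Phi(u)$ by $\Phi(cu)/(sc^2)$ and $R_j$ by $R_j/s$. This divides $\nu,\gamma,s$ by $s$ and $u^{\mathrm F},u^*,u_t,\omega$ by $c$. It preserves $\rho$, $\Psi$ and all relative errors. We take $s=1$ from now on, so $\nu>2$.

The map $\eta_\gamma$ is characterized by

$$u=\eta_\gamma(\xi)\iff\gamma u-\xi\in\partial\Phi(u).\tag{7}$$

By (F5), $-\eta_\gamma$ is monotone and $\rho$-Lipschitz for $\gamma\in[0,1]$.

## Appendix B. Proof of Lem. 1

Scale so that $\|u^{\mathrm F}\|=1$. By (7), $\eta_\gamma(\gamma u^{\mathrm F})=u^{\mathrm F}$, and hence $\|\eta_\gamma(\xi)\|\le2+\rho\|\xi\|$. For $u=\eta_\gamma(\xi)$, (F5) gives $2\|u-u^{\mathrm F}\|\le\|u\|+\|\xi\|$, and hence $2\le3\|u\|+\|\xi\|$.

Define $\omega'=(\mathbb E\|\eta_\gamma(\omega g)\|^2)^{1/2}$ and $\gamma'=-\omega^{-1}\mathbb E\langle g,\eta_\gamma(\omega g)-\eta_\gamma(0)\rangle$. The bounds above, together with monotonicity and the Lipschitz property, give

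$$\omega'\le2+\rho\omega,\qquad2\le3\omega'+\omega,\qquad0\le\gamma'\le\rho.\tag{8}$$

By (7), $\eta_{\tilde\gamma}(\xi)=\eta_\gamma\big(\xi-(\tilde\gamma-\gamma)\eta_{\tilde\gamma}(\xi)\big)$. Thus $\|\eta_{\tilde\gamma}(\xi)-\eta_\gamma(\xi)\|\le|\tilde\gamma-\gamma|(2+\|\xi\|)$.

It follows that $(\gamma,\omega)\mapsto(\gamma',\max\{\omega',\frac14\})$ maps $[0,1]\times[\frac14,\frac2{1-\rho}]$ continuously into itself, so it has a fixed point. At that point, $\omega'<\frac14$ would force $\omega=\frac14$ and contradict (8). The fixed point therefore solves (2). For any solution, (8) with $\omega'=\omega$ gives the bounds on $\omega$.

Now rescale so that $\omega=1$, and write $\eta=\eta_\gamma$. With $K$ from (F4),

$$K(1)=1,\qquad\mathbb E\langle g,\eta(g)\rangle=-\gamma,\qquad\Psi(\delta)=1-K(1-\delta).\tag{9}$$

The claims about $\Psi$ follow from the power series of $K$ and from $e_0=\Psi(1)$. ∎

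We keep the normalization $s=\omega=1$ in App. C and App. D.

## Appendix C. A Gaussian Description of Adaptive Queries

Consider a strategy making $N\le d$ queries $(j_t,v_t)$. We may assume that the vectors sent to each fixed index are orthonormal. To arrange this, replace a query by its normalized component orthogonal to the earlier queries to that index. If this component vanishes, use any new orthogonal unit vector. Linearity recovers the original answer.

Let $Q_t$ project onto $\operatorname{span}\{v_r:r\le t,\ j_r=j_t\}$. Take auxiliary independent copies $\tilde g_t$ of $g$ and set

$$g_t=(I-Q_t)W_{j_t}v_t+Q_t\tilde g_t .$$

Let $\mathcal F_t$ be generated by the strategy's random seed, the first $t$ answers and $\tilde g_1,\dots,\tilde g_t$. We allow $(j_{t+1},v_{t+1})$ to be any $\mathcal F_t$-measurable choice.

Given $\mathcal F_t$, the compressions of the $W_j$ to the orthogonal complements of their queries are independent, and each has the law of a compressed GOE matrix. This follows by induction. For a unit vector $v$ in a subspace $E$, the compression of a GOE matrix $W$ to $E$ splits into three independent parts:

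- the scalar $v^\top Wv\sim\mathcal N(0,2/d)$;
- the projection of $Wv$ onto $E\cap v^\perp$, which is isotropic Gaussian with coordinate variance $1/d$;
- the compression of $W$ to $E\cap v^\perp$.

A query reveals only the first two. Hence $g_t$ is a copy of $g$ independent of $\mathcal F_{t-1}$, and $G=[g_1,\dots,g_N]$ has independent $\mathcal N(0,1/d)$ entries.

Let $\mathcal V_j$ be the span of all queries to $j$. Define $A_j:\mathbb R^d\to\mathbb R^N$ by $(A_jv)_t=\sigma_j\mathbf 1\{j_t=j\}\langle v_t,v\rangle$, and let $A=\sum_jA_j$. Then

$$A_i^\top A_j=\mathbf 1\{i=j\}\,p_j\Pi_{\mathcal V_j}.\tag{10}$$

So $\|A\|\le1$, and $A^\top Av=v$ for $v\in\bigcap_j\mathcal V_j$.

For $a$ in the unit ball $\mathbb B$ of $\mathbb R^N$, define

$$U(a)=\mathbb E_g\,\eta\big(Ga+\sqrt{1-\|a\|^2}\,g\big).$$

Write $a_{\le t}$ for $a$ with its coordinates after the $t$th set to zero.

**Lemma 2.** *Let $\tau\in(0,\frac12)$, and let $S_0,\dots,S_N$ be subspaces of dimension at most $N$, with $S_t$ being $\mathcal F_t$-measurable. There is $C=C(\tau)$ such that, if $d\ge C(n+N)$, the following hold with probability at least $1-e^{-d/C}$, simultaneously for all $a,a'\in\mathbb B$ and all $t$:*

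1. *$\|R\|\le2+\tau$ and $\|G\|\le1+\tau$.*
2. *$\|R_jv-GA_jv-A_j^\top G^\top v\|\le\tau_j\|v\|$ for all $j$ and $v\in\mathcal V_j$, where $\sum_j\tau_j\le\tau$.*
3. *$|\langle U(a),U(a')\rangle-K(\langle a,a'\rangle)|\le\tau$.*
4. *$\|G^\top U(a)+\gamma a\|\le\tau$.*
5. *$\|\Pi_{S_t}(U(a)-U(a_{\le t}))\|\le\tau$.*

*Proof.* Item 1 is (F2), since $R$ is a GOE matrix.

*Item 2.* Let $V_j$ and $G_j$ have columns $v_t$ and $g_t$ for the times with $j_t=j$. Set

$$T_j=V_j^\top W_jV_j-V_j^\top G_j-G_j^\top V_j .$$

The columns of $W_jV_j-G_j$ lie in $\mathcal V_j$, so $W_jV_j=G_j+V_jG_j^\top V_j+V_jT_j$. This gives the inequality with $\tau_j=\sigma_j\|T_j\|$.

It remains to bound $\sum_j\tau_j$. The entry of the symmetric matrix $T_j$ at times $r<t$ is $-\langle v_r,\tilde g_t\rangle$. Its diagonal entry at time $t$ is $v_t^\top W_jv_t-2\langle v_t,\tilde g_t\rangle$. Given $\mathcal F_{t-1}$, these new entries are independent centered Gaussians, of variances $1/d$ and $6/d$ respectively.

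Fix counts $k_j$ summing to $N$, signs $\epsilon_j$, and vectors $w_j$ in $\frac14$-nets of the unit spheres of $\mathbb R^{k_j}$. Truncate $w_j$ or pad it with zeros if the realized count differs. Then $\sum_j\epsilon_j\sigma_jw_j^\top T_jw_j$ is a sum of conditionally Gaussian martingale increments. The $l$th query to $j$ contributes conditional variance at most $6p_jw_{j,l}^2/d$, so the total is at most $6/d$. The sum therefore exceeds $\tau/2$ with probability at most $e^{-d\tau^2/48}$. There are at most $2^{N+n}2^n9^N$ choices. A union bound and (F3) give $\sum_j\tau_j\le\tau$.

*Items 3–5.* First fix $a$ and $a'$. The argument of $\eta$ in $U(a)$ is a copy of $g$. By (F4) and (9),

$$\mathbb E\langle U(a),U(a')\rangle=K(\langle a,a'\rangle),\qquad\mathbb E\langle Ga',U(a)\rangle=-\gamma\langle a,a'\rangle,\qquad\mathbb E[U(a)\mid\mathcal F_t]=U(a_{\le t}).$$

The norms $\|U(a)\pm U(a')\|$ and $\|U(a)\pm Ga'\|$ are $2$-Lipschitz in the entries of $G$ and have second moments at most $4$. By (F1) and polarization, both inner products are within $\tau/2$ of their means, except with probability $e^{-\Omega(d\tau^2)}$.

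Given $\mathcal F_t$, the norm in item 5 is $1$-Lipschitz in $(g_{t+1},\dots,g_N)$. Its conditional second moment is at most $N/d$, by the variance bound in (F1) applied along a basis of $S_t$. It is therefore at most $\tau/2$, with a failure probability of the same form.

On the event $\|G\|\le2$, we have

$$\|U(a)-U(a')\|\le2\|a-a'\|+\sqrt{2\|a-a'\|}\le5\|a-a'\|^{1/2}.$$

Also $\|U(0)\|\le1$, and $K$ is $1$-Lipschitz. It thus suffices to take a union bound over $t$ and over pairs from a net of $\mathbb B$ whose mesh is a small multiple of $\tau^2$. There are $e^{O_\tau(N)}$ such choices. Item 4 follows by taking the supremum over $a'$. ∎

## Appendix D. Proof of Th. 1

Fix $0<\tau<\min\{\frac12,\frac{\nu-2}2\}$. Constants in $O(\cdot)$ depend only on $\rho$. We may assume that the algorithm makes exactly $q$ queries.

For $t<q$, let $S_t$ be the range of $Q_{t+1}$. This subspace is $\mathcal F_t$-measurable. Let $S_q=\operatorname{span}(\hat u)$, and let $S_t=\{0\}$ for $t>q$.

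### D.1 Locating the Target

We append further queries for the analysis only. Let $k$ be the least integer with $\rho^k\le\tau$, and fix a unit vector $h_0$. In round $l=0,\dots,k$, submit $h_l$ to all $n$ indices.

Afterwards $h_l$ lies in the span of the queries to each index, so all later orthonormalized queries are orthogonal to it. Hence $Ah_l$ is a unit vector supported on the times so far, and $U(Ah_l)=\eta(GAh_l)$ is already determined. Let $h_{l+1}$ be its normalization, or $h_0$ if it is zero.

There are $N=q+(k+1)n$ queries in total. We work on the event of Lem. 2, which requires only $d\ge C(\tau,\rho)(n+q)$. The rest of the proof is deterministic.

Item 3 gives $\|U(Ah_l)-h_{l+1}\|\le\tau$. By item 1, for $1\le l\le k$,

$$\|h_{l+1}-h_l\|\le2\tau+\rho(1+\tau)\|h_l-h_{l-1}\|\le4\tau+\rho\|h_l-h_{l-1}\| .$$

Set $h=h_k$ and $a=Ah$. Iterating this inequality gives $\|U(a)-h\|=O(\tau)$. Items 2 and 4, with (10), now yield

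$$Rh=Ga+A^\top G^\top h+O(\tau)=Ga-\gamma A^\top a+O(\tau)=Ga-\gamma h+O(\tau).$$

By (7), $\gamma U(a)-Ga\in\partial\Phi(U(a))$. The second objective in (1) therefore has the subgradient $\gamma U(a)-Ga+RU(a)=O(\tau)$ at $U(a)$. By item 1, this objective is $\frac{\nu-2}2$-strongly convex. Thus $u^*$ exists, and (F5) gives

$$\|u^*-h\|+\|U(a)-h\|=O(\tau).\tag{11}$$

In particular, $\|u^*\|=1+O(\tau)$.

### D.2 Proof of (a) and (c)

Put $\tilde\delta_t=1-\|a_{\le t}\|^2$ and $\Delta_t=U(a)-U(a_{\le t})$. Since $\langle a,a_{\le t}\rangle=\|a_{\le t}\|^2$, item 3 and (9) give

$$\|\Delta_t\|^2=\Psi(\tilde\delta_t)+O(\tau),\qquad\langle\Delta_t,U(a_{\le t})\rangle=O(\tau).$$

For $w\in S_t$ with $\|w\|\le2$, item 5 gives $\langle\Delta_t,w\rangle=O(\tau)$. Expanding $\|U(a)-w\|^2$ and using (11), we obtain

$$\|h-w\|^2=\Psi(\tilde\delta_t)+\|U(a_{\le t})-w\|^2+O(\tau).\tag{12}$$

For (c), take $q=t=0$ and $w=\hat u=u^{\mathrm F}$, whose norm is at most $2$ by Lem. 1. Since $U(0)=u_0$, the right side of (12) is $e^{\mathrm F}+O(\tau)$. Together with (11), this proves (c).

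For (a), take $w=\Pi_{S_t}h$ in (12). For some $c_1=c_1(\rho)$, this gives

$$\operatorname{dist}(h,S_t)^2\ge\Psi(\tilde\delta_t)-c_1\tau\qquad(0\le t\le q).\tag{13}$$

Let $\tilde D_{t,j}$ be the squared distance from $h$ to the span of the queries sent to $j$ up to time $t$. By the definition of $A$,

$$\tilde\delta_t=\sum_jp_j\tilde D_{t,j}.$$

Moreover, $\tilde D_{0,j}=1$. At time $t+1\le q$, only the entry $j_{t+1}$ changes, and it becomes $\operatorname{dist}(h,S_t)^2$.

Run (3) along the realized schedule, and let $E=c_1\tau/(1-\rho^2)$. We claim that $\tilde D_{t,j}\ge D_{t,j}-E$ for all $t\le q$ and all $j$. This holds at $t=0$. If it holds at $t$, then $\tilde\delta_t\ge\delta_t-E$. Since $\Psi$ is nondecreasing and $\rho^2$-Lipschitz, (13) gives

$$\operatorname{dist}(h,S_t)^2\ge e_t-\rho^2E-c_1\tau=e_t-E .$$

This proves the claim at $t+1$.

At $t=q$, the same inequality shows that $\operatorname{dist}(h,\operatorname{span}\hat u)^2\ge e_q^*-E$, whichever schedule was realized. Apply (11) and choose $\tau$ small in terms of $\varepsilon$ and $\rho$. ∎

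### D.3 Proof of (b)

Apply App. D.1 to Algorithm 1. Write $\approx$ for equality up to an error bounded by a function of $(\tau,\rho,q)$ that tends to zero with $\tau$. We show by induction that, at the start of iteration $t$, we have $\zeta_j\in\mathcal V_j$ and

$$\xi_j\approx GA_j\zeta_j,\qquad\|\zeta_j\|^2\approx1-D_{t,j},\qquad\langle\zeta_j,h\rangle\approx1-D_{t,j}.\tag{14}$$

These relations are exact for indices not yet queried, and at most $q$ indices have been queried. In particular, they hold at $t=0$.

Assume (14), and let $a'=\sum_jA_j\zeta_j$. By (10),

$$\sum_j\xi_j\approx Ga',\qquad\|a'\|^2\approx1-\delta_t,\qquad\langle a',a\rangle\approx1-\delta_t .$$

Let $a''$ be the projection of $a'$ onto $\mathbb B$, so that $a''\approx a'$. Since $\eta$ is Lipschitz, $u_t\approx U(a'')$. Item 3, (9) and (11) give

$$\|u_t\|^2\approx K(1-\delta_t)=1-e_t,\qquad\langle u_t,h\rangle\approx1-e_t .\tag{15}$$

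If $t<q$ and $j=j_{t+1}$, then $u_t\in\mathcal V_j$. Items 2 and 4, with (10), give

$$R_ju_t\approx GA_ju_t-\gamma A_j^\top a'=GA_ju_t-\gamma p_j\zeta_j .$$

The update in Algorithm 1 cancels the last term. Together with (15), this proves (14) at $t+1$.

Finally, (15) at $t=q$ gives $\|u_q-h\|^2\approx e_q$. Apply (11) and choose $\tau$ small in terms of $\varepsilon$, $\rho$ and $q$. ∎

## Appendix E. Proofs of Corol. 1 – Corol. 4

Here $s=1$, and $\omega$ is no longer normalized.

### E.1 Proof of Corol. 1

By (4), $e_0=\beta$ and $\|Mb\|^2=(1-\beta)\omega^2$. Also $u_0-u^{\mathrm F}=-\gamma F^{-1}Mb$. Cauchy–Schwarz gives $\gamma^2=(\frac1d\operatorname{tr}M)^2\le\beta$. Hence

$$e^{\mathrm F}\le\beta+(1-\beta)\gamma^2/\nu^2\le(1+\nu^{-2})\beta<\tfrac54\beta .$$

For sharpness, take $F=\operatorname{diag}(\nu,\Lambda,\dots,\Lambda)$ with $\Lambda\ge\nu$, and let $b$ be the first basis vector. The first inequality is then an equality. As $d\to\infty$, we have $\gamma^2/\beta\to1$, while $\beta\le(\Lambda-1)^{-2}+1/d$. Letting $d\to\infty$, then $\Lambda\to\infty$, and then $\nu\downarrow2$ gives the ratio $5/4$.

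A schedule touches at most $q$ indices, so $\delta_q\ge1-P_q$. By (5), $e_q\ge(1-P_q)e_0$. ∎

### E.2 Proof of Corol. 2

Write vectors as $u=(u^{(1)},u')\in\mathbb R\times\mathbb R^{d-1}$, and fix a unit vector $w\in\mathbb R^{d-1}$. Take $\hat\theta=0$, $\pi(u)=\|u'\|$ and $b=-(3,\lambda w)$. Then $u^{\mathrm F}=(1,0)$ and $\rho=\frac12$, so $\omega\in[\frac12,4]$ by Lem. 1. The Fisher step is

$$\eta_\gamma(\xi)=\frac1{3-\gamma}\Big(3-\xi^{(1)},\ \Big(1-\frac\lambda{\|\lambda w-\xi'\|}\Big)_+(\lambda w-\xi')\Big).$$

Fix $\lambda$, set $\xi=\omega g$, and let $d\to\infty$. The first coordinate has variance $O(1/d)$, and $\|\lambda w-\xi'\|^2$ concentrates at $\lambda^2+\omega^2$. The second block therefore equals $\kappa(\lambda w-\xi')+o(1)$ in $L^2$, where

$$\kappa=\frac{1-\lambda/\sqrt{\lambda^2+\omega^2}}{3-\gamma}$$

is bounded away from zero.

Thus $e_0=\kappa^2+o(1)$ and $\|u_0-u^{\mathrm F}\|^2\ge\kappa^2\lambda^2-o(1)$. It follows that $e^{\mathrm F}/e_0\ge1+\lambda^2/16-o(1)$. Take $\lambda=4\sqrt B$. ∎

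### E.3 Proof of Corol. 3

Let $\bar e_t$ solve (6). This is the sequence produced by the cyclic schedule, and it is nonincreasing by induction.

For any schedule, put $e_r=1$ for $-n\le r<0$. The $n$ numbers $D_{t,j}$ equal $e_r$ at $n$ distinct times $r<t$, where unqueried indices are assigned distinct negative times. If $e_r\ge\bar e_r$ for all $r<t$, then $\delta_t\ge\frac1n\sum_{i=1}^n\bar e_{t-i}$, and so $e_t\ge\bar e_t$. This proves optimality.

Every multiple of $\alpha^t$ solves (6) when $\Psi(\delta)=\beta\delta$, and $\alpha^{r+n}\le1\le\alpha^{r+1}$ for $-n\le r\le-1$. Comparison gives both bounds in the quadratic case. By (5), the upper bound holds in general, so $\delta_t\to0$ under the cyclic schedule.

For any $0<\beta'<\beta$, we eventually have $\Psi(\delta_t)\ge\beta'\delta_t$. Since all $\bar e_t$ are positive, comparison gives $\liminf(e_q^*)^{1/q}\ge\alpha(\beta')$, the root associated with $\beta'$. Let $\beta'\uparrow\beta$.

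The arithmetic–geometric mean inequality gives

$$\alpha^{-(n+1)/2}\le\frac1n\sum_{i=1}^n\alpha^{-i}=\frac1\beta\le\alpha^{-n},$$

which is the claimed bound on $\alpha^n$. Finally, the increasing functions $x\mapsto\frac1n\sum_ie^{xi/n}$ converge to the strictly increasing function $(e^x-1)/x$. Hence $\alpha^n\to e^{-\chi}$. ∎

### E.4 Proof of Corol. 4

*Lower bound.* Fix a schedule that queries $j$ exactly $q_j$ times. By induction, $D_{t,j}\ge e_t>0$ and $e_t$ is nonincreasing. Set $\Lambda_{-1}=0$ and $\Lambda_t=\log e_t/\log e_0$. For $x\in(\Lambda_{t-1},\Lambda_t]$ with $0\le t\le q$, define

$$H_j(x)=x-\frac{\log D_{t,j}}{\log e_0}.$$

By (5), $e_t\ge e_0\delta_t\ge e_0\prod_jD_{t,j}^{p_j}$. Taking logarithms gives $\sum_jp_jH_j(x)\le1$.

The queries to $j$ cut $(0,\Lambda_q]$ into at most $q_j+1$ intervals. On each, $H_j$ rises from zero with slope one, so $\int H_j\ge\Lambda_q^2/(2(q_j+1))$. Integrating and applying Cauchy–Schwarz gives

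$$2\ge\Lambda_q\sum_j\frac{p_j}{q_j+1}\ge\Lambda_q\,\frac{n_{\mathrm{eff}}}{q+n}.$$

This is the lower bound, since $e_q=e_0^{\Lambda_q}$.

*Upper bound.* Draw the indices independently from $(\tilde p_j)$, and let $c_j=\tilde p_j/(\tilde p_j-\vartheta)\ge1$. Suppose $\mathbb ED_{t,j}\le c_j(1-\vartheta)^t$ for all $j$, as is true at $t=0$. Then (5) and the choice of $\vartheta$ give $\mathbb Ee_t\le(1-\vartheta)^t$. Consequently,

$$\mathbb ED_{t+1,j}\le\big((1-\tilde p_j)c_j+\tilde p_j\big)(1-\vartheta)^t=c_j(1-\vartheta)^{t+1}.$$

By induction, $e_q^*\le\mathbb Ee_q\le(1-\vartheta)^q$.

The equation for $\vartheta$ can be written as $\vartheta\sum_jp_j/(\tilde p_j-\vartheta)=1/\beta-1$. Since $\sum_jp_j/\tilde p_j=n_{\mathrm{eff}}$, we have $\vartheta\sim(1-\beta)/n_{\mathrm{eff}}$ as $\beta\uparrow1$. For quadratic $\pi$, we also have $e_0=\beta$, and the last claim follows from the two bounds. ∎
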